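# HOW STRONG CAN THE DEPENDENCIES IN A PERFECT MODEL OF A GRAPH BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every undirected graph is a perfect map of some probability model. We ask how strong the weakest dependency in such a model can be, when each of the $n$ variables has at most $2^b$ values and strength is measured by conditional mutual information. We call this strength the margin, and consider the worst graph on $n$ vertices, for large $n$.

If $b\ge 2n$, the best margin is $\Theta(b/n^3)$. Thus $2^{\Theta(n^3)}$ values per variable are necessary and sufficient for a margin of one bit. If $b\le 2n$, the best margin is at most $2^{-\Omega(n/b)}$ and at least $2^{-O((n/b)\log^2 n)}$. For fixed $b$ it is $2^{-\Theta(n)}$. The impossibility results allow zero probabilities, and the constructions can be made strictly positive.

## 1. PERFECT MODELS AND THEIR MARGINS

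Suppose that an engineer describes a power plant by a graph on its components, and claims that two components are conditionally independent exactly when the graph separates them. Geiger's soundness theorem ([1], see also [2]) guarantees that this claim is consistent, whatever the graph. A statistician who holds the records of the plant needs more, because only a dependency of some strength can be confirmed from data. We show that for some graphs, one of the claimed dependencies is necessarily too weak to be seen, unless the components have an enormous number of states.

Throughout, $U$ is a set of $n$ variables with finite domains, a *model* is a distribution on $U$, and $G$ is an undirected graph on $U$ with at least one edge. Logarithms are to base 2. We write $H$ for entropy and $J(x;y\mid z)$ for conditional mutual information. We consider two restrictions on models:

1) A model has *$b$ bits* if every variable has at most $2^b$ values. Here $b$ is a positive integer.

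2) A model is *non-extreme* if every instantiation of $U$ has positive probability.

**Definition:** $G$ is an *I-map* of $P$ if $J(x;y\mid z)=0$ for all disjoint sets $x,y,z$ such that $z$ separates $x$ from $y$. In that case the *margin* of $P$ is
$$\min\{J(\alpha;\beta\mid z):\ \alpha\ne\beta\in U-z,\ \ z\text{ does not separate }\alpha\text{ from }\beta\}.$$

Since $J(x;y\mid z)$ grows with $x$ and $y$, the margin also bounds the dependencies between sets. The margin is positive iff $G$ is a perfect map of $P$. Moreover, $J(\alpha;\beta\mid z)$ is the relative entropy from $P$ to a model in which $\alpha$ and $\beta$ are independent given $z$. Hence a model of margin $m$ has a dependency whose detection requires $\Omega(1/m)$ samples.

**Definition:** Let $\mu(G,b)$ be the supremum of the margins of the $b$-bit models of which $G$ is an I-map. Let $\mu(n,b)$ be the minimum of $\mu(G,b)$ over the graphs on $n$ vertices.

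**Main theorem:** There is an absolute constant $C$ such that the following hold for all $n\ge16$.

a) If $b\ge 2n$, then
$$\frac{b}{2n^3}\le\mu(n,b)\le\frac{128\,b}{n^3}.$$

b) If $1\le b\le 2n$, then
$$\frac{n}{4096\,b}+\log n-9\ \le\ \log\frac1{\mu(n,b)}\ \le\ C\min\Big\{n,\ \frac nb\,\log(2b)\,\log\frac{4n}b\Big\}.$$

Both parts remain true when only non-extreme models are allowed.

The existence theorems known to us are qualitative. Geiger [1] multiplies one binary model for each statement that must fail, and so may use exponentially many bits per variable. Meek [3], for Bayesian networks, and Peña [4], for chain graphs, showed that generic parameters give a perfect model. In particular $\mu(n,1)>0$.

Requiring a margin is known as *strong faithfulness* [5]. Uhler, Raskutti, Bühlmann and Yu [6] showed that this requirement excludes a large proportion of the parameters of a Gaussian network, and Klimova, Uhler and Rudas [7] studied a discrete version. That work concerns typical parameters, whereas our bounds concern the best parameters and the best domains of a given size. We know of no earlier estimate of $\mu(n,b)$ as a function of both $n$ and $b$.

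We use the chain rule and the inequalities of Fano and Pinsker [8]. The latter is used in the form
$$\sum\big|P(x,y,z)-P(x,z)P(y\mid z)\big|\le\sqrt{2J(x;y\mid z)},\tag{1}$$
where the sum is over all instantiations.

## 2. PAIRWISE MODELS AND PRODUCTS

**Definition:** A model is *pairwise* on $G$ if it is proportional to a product of nonnegative factors, each depending on one variable or on two adjacent variables.

**Proposition 1:**

a) If $P$ is pairwise on $G$, then $G$ is an I-map of $P$. If the margin of $P$ exceeds $m$, then some non-extreme pairwise model on the same domains has margin exceeding $m$.

b) If $G$ is an I-map of a $b$-bit model of margin $m$, then for every positive integer $r$ it is an I-map of an $rb$-bit model of margin $rm$. The second model is non-extreme if the first is.

**Proof:** Factorization over $G$ implies that $G$ is an I-map, also when factors vanish ([9], Proposition 3.8). Add $\varepsilon>0$ to every factor. The resulting models are non-extreme and tend to $P$ as $\varepsilon\to0$, and $J$ is continuous. This proves (a).

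For (b), use the product of [1]. Take $r$ independent copies of the model and let each variable be the tuple of its copies. Every conditional mutual information is multiplied by $r$. □

**Remark:** In our constructions it suffices to treat connected graphs with at least two and at most $n$ vertices. For a general graph, take independent models on the components and fair coins on the isolated vertices.

## 3. LARGE DOMAINS

The first construction samples the cycle space of the graph. This device is familiar from algorithms for cuts [10], and is dual to the Benaloh–Rudich scheme for sharing a secret along paths (see [11]).

**Definition:** A set $T$ of edges of a graph $\Gamma$ is *admissible* for a pair of vertices if every vertex outside the pair has even degree in $T$.

Let $\Gamma$ have $e(\Gamma)$ edges, $v(\Gamma)$ vertices and $c(\Gamma)$ components. The edge sets with all degrees even form a vector space over $GF(2)$ of dimension
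$$\gamma(\Gamma)=e(\Gamma)-v(\Gamma)+c(\Gamma).$$
The sets with odd degree exactly at the pair form a coset of this space if a path joins the pair. Otherwise there are no such sets. Thus the number of admissible sets is
$$2\cdot2^{\gamma(\Gamma)}\ \text{ if a path joins the pair},\qquad 2^{\gamma(\Gamma)}\ \text{ otherwise}.\tag{2}$$

**Theorem 2:** If $b\ge2n$, every graph on $n$ vertices is a perfect map of a non-extreme $b$-bit model of margin at least $b/(2n^3)$.

**Proof:** Let $G$ be connected. Choose a pair of vertices uniformly, and then an admissible set $T$ uniformly. The value of the variable $v$ consists of the pair and the edges of $T$ at $v$. There are at most $\binom n2 2^{n-1}\le2^{2n}$ values.

By (2), all outcomes are equally likely. The possible instantiations are described by local conditions: adjacent variables name the same pair and agree about their common edge, and a variable outside the pair lists an even number of edges. Hence the model is pairwise.

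Assume that a path $\pi$ from $\alpha$ to $\beta$ avoids $z$. Let $\xi=1$ if the chosen pair is $\{\alpha,\beta\}$ and $\alpha$ has odd degree in $T$, and let $\xi=0$ otherwise. The number of odd degrees is even, so $\xi$ is a function of $\alpha$ and also a function of $\beta$. Therefore
$$J(\alpha;\beta\mid z)\ge H(\xi\mid z).\tag{3}$$
Given the pair $\{\alpha,\beta\}$, replacing $T$ by its symmetric difference with $\pi$ preserves probabilities, preserves the value of $z$, and flips $\xi$. So $\xi$ is a fair coin given this pair and $z$. It follows that
$$H(\xi\mid z)\ge H(\xi\mid z,\text{pair})\ge\binom n2^{-1}>\frac2{n^2}.$$
Apply Proposition 1 with $r=\lfloor b/2n\rfloor\ge b/4n$. □

We now show that this construction is optimal up to a constant factor.

**Definition:** The graph $G(p,q,L)$ has *hubs* $h_0,\dots,h_L$ and *layers* $Y_1,\dots,Y_L$ of $q$ vertices each. Every vertex of $Y_i$ is adjacent to $h_{i-1}$ and to $h_i$. There are also leaves $A=\{\alpha_1,\dots,\alpha_p\}$ attached to $h_0$ and leaves $B=\{\beta_1,\dots,\beta_p\}$ attached to $h_L$. A *sieve* is a set consisting of all but one vertex of each layer.

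This graph has $2p+L(q+1)+1$ vertices. No sieve separates $h_0$ from $h_L$.

**Lemma 3:** If $G(p,q,L)$ is an I-map of $P$ and $z$ is a sieve, then the margin of $P$ is at most $J(h_0;h_L\mid z)/p^2$.

**Proof:** By the chain rule,
$$\sum_{r,r'=1}^pJ(\alpha_r;\beta_{r'}\mid z\,\alpha_1\cdots\alpha_{r-1}\,\beta_1\cdots\beta_{r'-1})=J(A;B\mid z).$$
Each term is at least the margin. The set $zh_0$ separates $A$ from $B$, and $zh_L$ separates $h_0$ from $B$. Hence $J(A;B\mid z)\le J(h_0;B\mid z)\le J(h_0;h_L\mid z)$. □

The next lemma is a telescoping argument of the kind used in pinning lemmas [12]. For $Y=(y_1,\dots,y_q)$, let $Y^{-j}$ denote $Y$ without $y_j$.

**Lemma 4:** Let $s$ and $t$ have at most $2^b$ values each. Assume that $s$ and $t$ are independent given $Y$, and that $y_1,\dots,y_q$ are mutually independent given $st$. Then
$$\sum_{j=1}^qJ(s;t\mid Y^{-j})\le2b.\tag{4}$$

**Proof:** The first independence gives
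$$J(s;t\mid Y^{-j})\le J(s;ty_j\mid Y^{-j})=J(s;y_j\mid Y^{-j})\le J(st;y_j\mid Y^{-j}).$$
By the second, the last quantity equals $H(y_j\mid Y^{-j})-H(y_j\mid st)$. This is at most $H(y_j\mid y_1\cdots y_{j-1})-H(y_j\mid st)$. Summing over $j$ gives $H(Y)-H(Y\mid st)\le H(st)\le2b$. □

**Theorem 5:** For $n\ge16$ and every $b$, we have $\mu(n,b)\le128\,b/n^3$.

**Proof:** Take $p=q=\lfloor(n-2)/3\rfloor\ge n/4$, and add isolated vertices to $G(p,q,1)$ until it has $n$ vertices. Lemma 4 applies to $h_0,Y_1,h_1$. So some sieve has $J(h_0;h_1\mid z)\le2b/q$. By Lemma 3 the margin is at most $2b/(p^2q)$. □

## 4. THE DECAY OF DEPENDENCIES IN SMALL DOMAINS

Lemma 4 shows that little information crosses one sieved layer. This alone does not make the losses in successive layers multiply, since the information that survives one layer might be just what the next layer preserves. Strong data-processing inequalities [13] give such multiplication for noisy channels. Here no noise is assumed, and conditioning on a sieve can remove what noise there is.

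We use a potential that every layer contracts, however small the dependency has already become. Related potentials, built from $2\times2$ minors, appear in the study of filter stability [14] and of quantum trajectories [15].

**Decay theorem:** Let $G(p,1024b,L)$ be an I-map of a $b$-bit model $P$. Then some sieve $z$ satisfies
$$J(h_0;h_L\mid z)\le4b\cdot2^{-L}.$$

**Proof:** Put $q=1024b$. For a vector or a matrix, let $\|\cdot\|$ be the sum of the absolute values of its entries. For a nonnegative matrix $F$ with vector of row sums $f$ and vector of column sums $g$, define
$$D(F)=\big\|\,\|F\|\,F-f\otimes g\,\big\|.$$
The function $\sqrt D$ is homogeneous of degree one. If $F$ is a joint distribution, $D(F)$ is its $\ell_1$ distance from the product of its marginals.

Restrict each hub to its values of positive probability. Fix a layer $Y=Y_i$. For an index $j$ and a value $u$ of $Y^{-j}$, define the matrix
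$$M_{j,u}(s,t)=P(Y^{-j}=u,\ h_i=t\mid h_{i-1}=s).$$

**Lemma 6:** For every nonnegative matrix $F$ whose columns are indexed by the values of $h_{i-1}$,
$$\frac1q\sum_{j=1}^q\sum_u\sqrt{D(FM_{j,u})}\le\frac12\sqrt{D(F)}.\tag{5}$$

**Proof:** By homogeneity assume $\|F\|=1$. Write $F=f\otimes g+R$, and let $\delta=\|R\|=D(F)$. If $\delta=0$, then each $FM_{j,u}$ has rank at most one and both sides vanish. Otherwise define probability vectors
$$\rho(s)=\frac1\delta\sum_w|R(w,s)|,\qquad\nu=\frac{g+\rho}2.$$
Thus $\nu$ gives half of its weight to the values that carry the dependency, however rare they are in $F$.

Consider the auxiliary model $P_\nu(s,Y,t)=\nu(s)P(Y,t\mid s)$. It is obtained from the marginal of $P$ on $h_{i-1}Yh_i$ by multiplying by a function of $s$. This preserves the independence of the two hubs given $Y$, and it preserves the conditional law of $Y$ given the hubs. Hence (4) holds in $P_\nu$.

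Fix $j$ and $u$, and write $M=M_{j,u}$. Let $m(s)=\sum_tM(s,t)$, and let $a_u=\nu\cdot m$ be the probability of $u$ in $P_\nu$. If $a_u=0$, then $gM=0$, so $FM=0$ and $u$ contributes nothing. Otherwise put
$$v=\frac{\nu M}{a_u},\qquad E=M-m\otimes v,\qquad e(s)=\sum_t|E(s,t)|,\qquad\varepsilon_u=\nu\cdot e.$$

Let $F_w$ and $R_w$ denote the rows of $F$ and $R$. The matrix $FM$ has row sums $F_w\cdot m$, column sums $gM$, and total $g\cdot m$. Therefore
$$D(FM)=\sum_w\big\|(g\cdot m)\,F_wM-(F_w\cdot m)\,gM\big\|.$$
The vector inside the norm is linear in $F_w$ and vanishes when $F_w$ is a multiple of $g$. So $F_w$ may be replaced by $R_w$. Now substitute $M=m\otimes v+E$. The two multiples of $v$ cancel, and we get
$$\begin{aligned}
D(FM)&=\sum_w\big\|(g\cdot m)\,R_wE-(R_w\cdot m)\,gE\big\|\\
&\le\delta\big[(g\cdot m)(\rho\cdot e)+(\rho\cdot m)(g\cdot e)\big]\\
&\le\delta\,\big((g+\rho)\cdot m\big)\big((g+\rho)\cdot e\big)=4\delta\,a_u\varepsilon_u.
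\end{aligned}$$

Next, $\nu(s)E(s,t)=P_\nu(s,t,u)-P_\nu(s,u)P_\nu(t\mid u)$. So (1) gives $\sum_u\varepsilon_u\le\sqrt{2J_j}$, where $J_j$ is the value of $J(h_{i-1};h_i\mid Y^{-j})$ in $P_\nu$. Since $\sum_ua_u=1$, the Cauchy–Schwarz inequality yields
$$\sum_u\sqrt{D(FM_{j,u})}\le2\sqrt\delta\,(2J_j)^{1/4}.$$
The vector $\nu$ does not depend on $j$. By (4) and concavity, the average of the right side over $j$ is at most $2\sqrt\delta\,(4b/q)^{1/4}=\sqrt\delta/2$. □

We now choose the sieve one layer at a time. Let $z_i$ be its part in the first $i$ layers. For a value $c$ of $z_i$, put
$$F_c(w,s)=P(h_0=w,\ h_i=s,\ z_i=c),\qquad\Phi_i=\sum_c\sqrt{D(F_c)}.$$
For $i=0$ there is a single matrix, of total mass one, so $\Phi_0\le\sqrt2$.

Given $h_{i-1}$, the variables $Y_ih_i$ are independent of $h_0z_{i-1}$. Hence, if the $j$-th vertex of $Y_i$ is omitted from the sieve, the matrices at stage $i$ are the products $F_cM_{j,u}$, where $F_c$ ranges over the matrices at stage $i-1$. Summing (5) over $c$ shows that some $j$ gives $\Phi_i\le\Phi_{i-1}/2$. Omit that vertex. At the end we have a sieve $z=z_L$ with $\Phi_L\le\sqrt2\cdot2^{-L}$.

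Let $Q_c$ be the law of $h_0h_L$ given $z=c$, and let $Q'_c$ be the product of its marginals. Put $\tau_c=\|Q_c-Q'_c\|/2$. Then $D(F_c)=2P(c)^2\tau_c$, so
$$\sum_cP(c)\sqrt{\tau_c}\le2^{-L}.\tag{6}$$
The laws $Q_c$ and $Q_c'$ live on at most $2^{2b}$ points, and can be coupled to disagree with probability $\tau_c$. Fano's inequality and the bound $H(\tau,1-\tau)\le2\sqrt\tau$ give
$$H(Q'_c)-H(Q_c)\le2b\tau_c+2\sqrt{\tau_c}\le4b\sqrt{\tau_c}.$$
The average of the left side over $c$ is $J(h_0;h_L\mid z)$. The theorem follows from (6). □

**Corollary 7:** For $n\ge16$ and every $b$,
$$\mu(n,b)\le\frac{200\,b}{n^2}\,2^{-n/(4096b)}.$$

**Proof:** If $n<4096b$, this follows from Theorem 5. Otherwise take $q=1024b$, $L=\lfloor n/(4096b)\rfloor$ and $p=\lfloor n/4\rfloor\ge n/5$. The graph $G(p,q,L)$ has at most $2p+2Lq\le n$ vertices. Add isolated vertices, and apply the decay theorem and Lemma 3. □

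**Remark 1:** Only the domains of the hubs were restricted in these proofs. The graphs are bipartite and have treewidth at most two.

**Remark 2:** For $p=1$, the graph in the decay theorem has maximum degree at most $2048b$. On the other hand, one copy of the model in Theorem 2 gives margin $2/n^2$ with $b$ bits whenever the maximum degree is at most $b-2\log n$. So for $b\ge4\log n$, the degree needed to force the decay is optimal up to a constant factor.

**Remark 3:** Theorem 5 and Corollary 7 also hold for Bayesian networks, with d-separation in place of separation. Direct the edges from $h_{i-1}$ through $Y_i$ to $h_i$, and from the end hubs to their leaves. The paths behind Lemma 3 have no colliders, so they are d-connecting. The variables of $Y_i$ are now mutually independent given $h_{i-1}$ alone, and this also survives the passage to $P_\nu$. The proof of Lemma 4 works with $s$ in place of $st$. All the other independencies that we used are d-separations.

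## 5. STRONG MODELS WITH SMALL DOMAINS

With few bits, a variable cannot describe all its edges. We therefore run the construction of Theorem 2 on a random subgraph of small degree. Two conditions must be met. Every chordless path must lie in the subgraph with reasonable probability, and the choice of the subgraph must itself be expressed by a pairwise model.

For the first condition we adapt the fingerprint method of Kleitman and Winston [16]. For the second we use local certificates, as in proof labeling schemes [17]. The certificates must be unique, so that they do not distort the probabilities.

**Theorem 8:** Let $n\ge16$, $2\le k<n$ and $b\ge k\log(9n/k)+8\log n$. Then every graph on $n$ vertices is a perfect map of a non-extreme $b$-bit model of margin at least
$$n^{-2}(2k)^{-7n/k}.$$

**Proof:** Let $G$ be connected, and fix an ordering of its vertices. A *labelling* $\lambda$ declares each vertex to be *plain*, *protected*, or a *blocker*. A plain vertex adjacent to a blocker is *blocked*, and every other vertex is *free*. A free vertex with at most $k$ free neighbours is *active*. Let $G_\lambda$ be the spanning subgraph of $G$ that retains the edges between active vertices.

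**Lemma 9:** For every chordless path $\pi$ there is a labelling with at most $6n/k$ non-plain vertices in which all vertices of $\pi$ are active.

**Proof:** Start with all vertices plain. While some vertex $v$ of $\pi$ has more than $k$ free neighbours, make $v$ a blocker and make its plain neighbours on $\pi$ protected.

All blockers lie on $\pi$, and $\pi$ has no chord, so no vertex of $\pi$ is ever blocked. Each round blocks at least $k-1$ new vertices off $\pi$, and these remain blocked. There are thus at most $n/(k-1)\le2n/k$ rounds, and each changes at most three labels. □

*The model.* Let $\omega(\lambda)$ be the probability of $\lambda$ when the labels are independent and each non-plain label has probability $1/(2k)$. An *outcome* consists of a pair of vertices, a labelling $\lambda$, and a set $T$ of edges of $G_\lambda$ that is admissible for the pair. Give it probability proportional to
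$$\omega(\lambda)\,2^{-\gamma(G_\lambda)}.\tag{7}$$
The value of the variable $v$ is a record with five fields:

1) The pair, and the label of $v$.

2) The first blocker adjacent to $v$, if there is one.

3) The set $N_v$ of the first $k+1$ free neighbours of $v$, or of all of them if there are fewer.

4) The sets $T_v\subseteq B_v\subseteq N_v$ of the neighbours of $v$ in $T$ and in $G_\lambda$, respectively.

5) The *root*, *depth* and *parent* of $v$. The root is the first vertex of its component in $G_\lambda$. The depth is its distance from the root in $G_\lambda$. The parent is its first neighbour in $G_\lambda$ whose depth is one less, if there is one.

Fields 1, 2 and 5 together have at most $\frac32n^6$ values. Fields 3 and 4 together have at most
$$3^{k+1}\sum_{i\le k+1}\binom ni\le(9n/k)^{k+1}$$
values. The product is at most $n^8(9n/k)^k\le2^b$.

*The model is pairwise.* We show that conditions on single vertices and single edges determine whether an assignment of records comes from an outcome.

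The following device is used three times. Suppose that a property of a neighbour $u$ of $v$ can be read from the records of $u$ and $v$, and that $v$ stores a set $S$ of at most $r$ neighbours. Impose two conditions on each edge $uv$:

- If $u\in S$, then $u$ has the property.
- If $u\notin S$, and either $|S|<r$ or $u$ precedes a member of $S$, then $u$ lacks the property.

These conditions hold iff $S$ consists of the first $r$ neighbours with the property, or of all of them if there are fewer.

For field 1, require adjacent vertices to name the same pair. Since $G$ is connected, the records then specify one pair and one labelling. The device forces field 2 to be correct, after which each record shows whether its vertex is free. The device then forces field 3 to be correct, after which each record shows whether its vertex is active.

For field 4, require on each edge $uv$ that $u\in B_v$ iff both ends are active, and that $u\in T_v$ iff $v\in T_u$. Require also that $|T_v|$ is even unless $v$ belongs to the pair.

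For field 5, impose the following conditions:

- Across an edge of $G_\lambda$, the roots agree and the depths differ by at most one.
- The root of $v$ does not come after $v$ in the ordering, and it equals $v$ iff the depth is zero.
- The parent is specified by the device, and it exists if the depth is positive.

Following parents from $v$ leads to its root in as many steps as its depth. So the root lies in the component of $v$. It is common to the whole component, and is therefore its first vertex. The root has depth zero and depths change by at most one along an edge, so each depth equals the true distance. Thus field 5 is correct.

Conversely, the records of an outcome satisfy all these conditions. Hence the assignments satisfying them are in bijection with the outcomes. Finally, $\omega(\lambda)$ is a product over vertices, and so is
$$2^{-\gamma(G_\lambda)}=\prod_v2^{\,1-|B_v|/2-\chi_v},$$
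where $\chi_v$ is 1 if $v$ has depth zero and is 0 otherwise. So the model is pairwise.

*The margin.* Assume that $z$ does not separate $\alpha$ from $\beta$. A shortest path $\pi$ between them that avoids $z$ is chordless. Let $\lambda$ be the labelling given by Lemma 9. Since $(1-1/k)^k\ge1/4\ge1/(2k)$, we have
$$\omega(\lambda)\ge(1-1/k)^n(2k)^{-6n/k}\ge(2k)^{-7n/k}.$$

By (2), the weights (7) sum to at most $2\binom n2$. The outcomes with pair $\{\alpha,\beta\}$ and labelling $\lambda$ have total weight $2\omega(\lambda)$, because $\pi$ lies in $G_\lambda$.

Define $\xi$ as in Theorem 2. On these outcomes, replacing $T$ by its symmetric difference with $\pi$ preserves the weight and the records in $z$, and flips $\xi$. By (3),
$$J(\alpha;\beta\mid z)\ge H(\xi\mid z,\text{pair},\text{labelling})\ge\frac{\omega(\lambda)}{\binom n2}>n^{-2}(2k)^{-7n/k}.$$
Proposition 1(a) completes the proof. □

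Theorem 8 needs at least a constant times $\log n$ bits. To cover smaller $b$, we give a quantitative form of the generic-parameter argument of [3] and [4].

**Proposition 10:** Every graph on $n$ vertices is a perfect map of a non-extreme binary model of margin at least $2^{-33n}$.

**Proof:** For $w\in(0,1)^U$, choose an independent set $S$ of $G$ with probability proportional to $\prod_{v\in S}w_v$. Let the variables indicate membership in $S$. This model is pairwise, and its normalizing constant is at most $2^n$.

Assume that $z$ does not separate $\alpha$ from $\beta$. Let $W_{ij}$ be the total weight of the instantiations with $\alpha=i$, $\beta=j$ and $z$ identically zero. Then $f=W_{00}W_{11}-W_{01}W_{10}$ is an integer polynomial of degree at most two in each $w_v$.

This polynomial is nonzero. To see this, set $w=1$ on a shortest path from $\alpha$ to $\beta$ avoiding $z$, and $w=0$ elsewhere. The matrix $(W_{ij})$ becomes a power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so $f=\pm1$.

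For every complex $a$ we have $\int_0^1|t-a|^{-1/2}dt<3$. By factoring and the Cauchy–Schwarz inequality, a nonzero polynomial $g(t)$ of degree at most two with leading coefficient $c$ satisfies $\int_0^1|g|^{-1/4}dt\le3|c|^{-1/4}$. Apply this to one variable of $f$ at a time. The last leading coefficient is a nonzero integer, so
$$\int_{(0,1)^U}|f|^{-1/4}\,dw\le3^n.$$
There are at most $4^n$ triples $(\alpha,z,\beta)$. Summing over them, we find one $w$ with $|f(w)|\ge12^{-4n}$ for all triples at once.

For this $w$, each of the four terms of (1) in which $z$ is identically zero is at least $|f(w)|/4^n$. Hence $J(\alpha;\beta\mid z)\ge12^{-8n}16^{-n}>2^{-33n}$. Apply Proposition 1(a). □

**Proof of the main theorem:** Part (a) consists of Theorems 2 and 5. The first inequality of part (b) follows from Corollary 7, since $200b/n^2\le2^9/n$ when $b\le2n$. Proposition 10 gives $\log(1/\mu)\le33n$.

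For the remaining bound, put $\ell=\log(4n/b)\ge1$. The product of two numbers that are at least 1 is at least half their sum, so
$$\ell\,\log(2b)\ge\tfrac12\log n.\tag{8}$$

*Case 1: $b<64\log n$.* By (8), $(n/b)\,\ell\log(2b)\ge n/128$, and Proposition 10 suffices.

*Case 2: $b\ge64\log n$.* Take $k=\lfloor b/(32\ell)\rfloor$. Since $\ell\le\log n$, we have $2\le k<n$ and $k\ge b/(64\ell)$. The function $x\log(9n/x)$ increases for $0<x\le n$, so
$$k\log\frac{9n}k\le\frac b{32\ell}\,(\ell+\log\ell+\log72)\le\frac b2.$$
Also $8\log n\le b/2$. Theorem 8 therefore applies, and gives
$$\log\frac1{\mu(n,b)}\le2\log n+448\,\frac nb\,\ell\log(2b).$$
By (8) and $n/b\ge1/2$, the first term is at most $8(n/b)\,\ell\log(2b)$.

All the constructions give non-extreme models, which proves the last assertion of the theorem. □

## COMMENT

Part (b) determines $\log(1/\mu(n,b))$ up to a constant factor at both ends of its range. It is $\Theta(n)$ for fixed $b$, and $\Theta(\log n)$ for $b$ proportional to $n$. In between, our bounds differ by a factor of at most $O(\log^2n)$, and we have not closed this gap. In Theorem 8, one logarithm pays for guessing the blockers and the other for naming the free neighbours. Is there a graph for which either cost is unavoidable?
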